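# Leave-one-out screening can select the worst directions in projection-based $k$-NN rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random projection $k$-NN rule projects the $rk$ nearest neighbors of a point (its district) on $N$ random directions and averages one-dimensional $k$-NN votes. In practice the directions are first screened by their leave-one-out error in the district. We study this step for two classes in $\mathbb R^p$, $p\ge2$, with uniformly distributed directions, $k\to\infty$ and $rk=o(n)$.

Suppose that $r$ is fixed and not too small, and that the inner part of a locally uniform district contains a tight mislabeled cluster large enough to win a vote. Then the leave-one-out error asymptotically ranks the directions in the wrong order. Keeping the best direction multiplies the damage that isolated clusters do to $k$-NN by a factor of order $r$, whereas without screening the factor is $O(r^{1-p})$.

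For bounded $r$, every screen is nevertheless universally consistent. When $r$ may grow, with $\log r=o(k)$, keeping the best direction or using a fixed positive cut-off below 50% is consistent for all distributions with a density if and only if $\min(r,N)$ is bounded. A cut-off of 50% is consistent for these distributions without that bound.

*Key words and phrases:* Cross-validation; Dynamic Classifier Selection; $k$-NN rules; Random Projections; Robustness.

## 1 Introduction

A nearest neighbor rule is easily misled by a few training points that lie close together and carry the wrong label. To reduce this effect, Fraiman, Justel and Svarc (2008) proposed the RP$k$NN rule. It takes the $[rk]$ nearest neighbors of a point $x$, called its district, projects them on $N$ random directions, and averages the resulting one-dimensional $k$-NN votes. They proved universal consistency for fixed $r$, and illustrated robustness by a simulation with small mislabeled clusters.

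Their proposal has a further step, used in the simulation but not covered by the theorem. A direction is discarded when its leave-one-out error in the district exceeds a cut-off, for which they suggest 40% or 50%. We ask whether this is safe. Is a direction that classifies the district well a good direction for classifying its center?

In an asymptotic version of their contamination model, the opposite is true. A projected cluster causes errors on an interval around itself. As long as the cluster stays away from the edge of the district, that interval holds the fewest points exactly when the cluster is projected onto $x$. The leave-one-out error therefore prefers the directions that do the most harm. We quantify the damage, and then determine when screening preserves consistency. If $r$ and $N$ both tend to infinity, with $\log(rk)=o(k)$, the two suggested cut-offs behave differently: 50% is consistent for every distribution with a density, and 40% is not.

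Choosing among classifiers by their accuracy near the query is known as dynamic classifier selection (Woods, Kegelmeyer and Bowyer, 1997). Giacinto and Roli (2000) gave conditions under which such a selection yields the Bayes classifier. Cannings and Samworth (2017) select random projections by an estimated error, but their selection is global and does not depend on the query. Pestov (2013) studies votes of $k$ points taken from an enlarged neighborhood, assuming a density and $k/\log n\to\infty$. We know of no earlier analysis of the screened RP$k$NN rule.

Section 2 defines the rules. Section 3 treats mislabeled clusters. Section 4 gives sufficient conditions for consistency, and Section 5 shows that the condition on $r$ and $N$ is necessary.

## 2 Classification rules

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^p\times\{0,1\}$, with $p\ge2$ fixed, and let $\eta(x)=P(Y=1\mid X=x)$. We write $g^*$ for the Bayes classifier, $L^*$ for its error, and $L_n$ for the conditional error of a rule $g_n$. The rule is consistent if $EL_n\to L^*$. Recall that
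$$EL_n-L^*=E\big[\,|2\eta(X)-1|\,I_{\{g_n(X)\ne g^*(X)\}}\big].\tag{2.1}$$

Let $\omega_p$ be the volume of the unit ball and $\gamma=(p-1)/2$. A coordinate of a uniform point of this ball has density
$$f(t)=\frac{\omega_{p-1}}{\omega_p}(1-t^2)_+^{\gamma}.$$
We denote its distribution function by $F$ and put $G(t)=F(|t|)-F(-|t|)$. A *slab* is a set $\{y:\langle\theta,y\rangle\in I\}$, where $I$ is an interval.

### 2.1 Projection-based $k$-NN rules

Let $k<m<n$ and $r=m/k$. The *district* of $x$ consists of its $m$ nearest training points. For a unit vector $\theta$, project $x$ and its district on $\theta$, and define:

1. the *vote* $V(x,\theta)$, the share of label 1 among the $k$ district points whose projections are closest to that of $x$;
2. the *leave-one-out error* $e(x,\theta)$, the share of district points misclassified by the majority of their $k$ nearest projected neighbors among the other $m-1$.

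Distance ties are settled by index, and tied votes go to label 0. The directions $\theta_1,\dots,\theta_N$ are i.i.d. from the uniform distribution $\nu$ on the sphere, independently of the data.

### 2.2 Screening the directions

A *screen* is any measurable way of retaining a nonempty subset of the $N$ directions. It may use $x$ and the whole training sample. The screened rule assigns label 1 when the average of $V(x,\theta_j)$ over the retained directions exceeds $1/2$. Three cases are of interest.

- The *unscreened rule* retains all directions.
- The *cut-off rule* with level $c\in(0,1]$ retains those with $e(x,\theta_j)\le c$. This is the proposal of Fraiman, Justel and Svarc (2008). If no direction passes, we retain them all. Theorems 2 and 4 do not depend on this convention.
- The *best-direction rule* retains those that minimize $e(x,\theta_j)$. It corresponds to the strictest cut-off that some direction passes.

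## 3 Clusters of mislabeled data

In this section $r$ is fixed, $m=[rk]$, $k\to\infty$ and $k/n\to0$. We assume that $X$ has a density $\varphi$, that $\varphi$ and $\eta$ are continuous at a point $z$, and that $\varphi(z)>0$ and $q=\eta(z)<1/2$.

We add to the sample a *cluster* of $(\sigma+o(1))k$ points with label 1, all within distance $o(R)$ of $z$, where
$$\lambda=r-\sigma,\qquad n\varphi(z)\,\omega_pR^p=\lambda k .$$
Thus $R$ is the asymptotic radius of a district that contains the cluster in its interior.

The cluster reverses a vote when its share of the voters exceeds the number $b$ defined by $q+(1-q)b=1/2$. We assume
$$\sigma>b,\qquad \lambda b>1.\tag{3.1}$$
Then $a=(1-b)/\lambda<1/4$, and we define $0<t_0<t_1<1$ by $G(t_0)=a$ and $F(t_1)=1-a$. For $|t|<t_1$, let $t_\pm$ solve $F(t_\pm)=F(t)\pm a$, and put
$$S(t)=F\Big(\frac{t+t_+}2\Big)-F\Big(\frac{t+t_-}2\Big).$$
As we shall see, $S(t)$ is the proportion of clean district points whose prediction is reversed by a cluster projected at $t$.

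**Lemma 1.** *The function $S$ is even, and strictly increasing on $[0,t_1)$.*

**Proof of Lemma 1.** Evenness follows from the symmetry of $f$. For $[c-h,c+h]\subset(-1,1)$, put
$$\Psi(c,h)=\frac{f(c)}{f(c-h)}+\frac{f(c)}{f(c+h)} .$$
Let $c_+,h_+$ be the center and half-length of $[t,t_+]$, and $c_-,h_-$ those of $[t_-,t]$. Since $dt_\pm/dt=f(t)/f(t_\pm)$,
$$S'(t)=\tfrac12f(t)\,\{\Psi(c_+,h_+)-\Psi(|c_-|,h_-)\}.$$

Let $t>0$. The interval $[t_-,t]$ and its mirror image $[-t,-t_-]$ have the same mass as $[t,t_+]$, and both have a smaller left endpoint. Hence $|c_-|<c_+$. The mass of an interval of given length decreases as its center moves away from 0, so $h_-\le h_+$.

It remains to see that $\Psi$ increases in both variables. With $\ell=-\log f$ we have $\Psi=2e^{A}\cosh B$, where
$$A=\frac{\ell(c+h)+\ell(c-h)}2-\ell(c),\qquad B=\frac{\ell(c+h)-\ell(c-h)}2 .$$
Now $\ell(t)=\ell(0)+\gamma\sum_{j\ge1}t^{2j}/j$. So $A$ and $B$ are power series in $(c,h)$ with nonnegative coefficients, and $B$ contains the term $2\gamma ch$. For $c\ge0$ and $h>0$, $\Psi$ is therefore nondecreasing in $h$ and strictly increasing in $c$. Thus $S'(t)>0$. ∎

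**Theorem 1.** *(Reversed ranking) Under the assumptions of this section, let $x=z-Rv$, with $v$ fixed and $\|v\|<t_1$. Write $t=\langle\theta,v\rangle$. Then, in probability and uniformly in $\theta$,*
$$V(x,\theta)\to\bar V(t)=q+(1-q)\min\{\sigma,(1-\lambda G(t))_+\},$$
$$e(x,\theta)\to\bar e(t)=\frac\lambda r\,\{q+(1-2q)S(t)\}.$$
*The vote $\bar V$ for the wrong label is nonincreasing in $|t|$, while $\bar e$ is strictly increasing in $|t|$. Consequently:*

*(i) For every cut-off and every sequence $N$, the average vote of the cut-off rule is at least that of the unscreened rule, up to $o_P(1)$.*

*(ii) The vote of the best-direction rule is $\max_jV(x,\theta_j)-o_P(1)$.*

*(iii) If $N\to\infty$, the best-direction rule assigns the wrong label 1 to $x$ with probability tending to one. So does the cut-off rule when $\bar e(0)<c<\bar e(t_0)$.*

**Proof of Theorem 1.** Take $x$ as origin and $R$ as unit of length. Consider the sets $D$ obtained by intersecting a slab with a ball about $x$ of bounded radius. They form a Vapnik–Chervonenkis class. Hence, uniformly in $D$, the numbers of clean points in $D$ with labels 1 and 0 are
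$$\lambda k\,\{q|D|/\omega_p+o_P(1)\}\quad\text{and}\quad\lambda k\,\{(1-q)|D|/\omega_p+o_P(1)\}.\tag{3.2}$$
In particular, the district contains the cluster and has radius $1+o_P(1)$. The cluster is projected at $t+o(1)$.

For a location $y$ on the line, put $H(y)=F(y+|y-t|)-F(y-|y-t|)$. There are $\lambda kH(y)+o_P(k)$ clean district points whose projections are closer to $y$ than the cluster is. So the cluster has share $\min\{\sigma,(1-\lambda H(y))_+\}+o_P(1)$ among the $k$ projections nearest to $y$. The remaining voters are the clean points of an interval. The share of label 1 is therefore
$$q+(1-q)\min\{\sigma,(1-\lambda H(y))_+\}+o_P(1).\tag{3.3}$$
This holds uniformly in $y$ and $\theta$, and is unaffected by deleting one point. Taking $y=0$ gives the limit of $V$.

Since $\sigma>b$, the main term of (3.3) is above $1/2$ when $H(y)<a$, and below $1/2$ when $H(y)>a$. The first case occurs for
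$$(t+t_-)/2<y<(t+t_+)/2,$$
and the second outside the closure of this interval. By compactness, the margin is uniform in $|t|\le\|v\|$ outside any fixed neighborhoods of the two endpoints.

The cluster points are thus classified correctly. Up to $o_P(k)$ exceptions, the errors are the clean points with label 0 inside the interval and those with label 1 outside it. Their number is
$$\lambda k\{(1-q)S(t)+q(1-S(t))\}+o_P(k),$$
which gives the limit of $e$.

By Lemma 1, on $|t|\le\|v\|$ the function $\bar V$ is a uniformly continuous nonincreasing function of $\bar e$. Hence $e(x,\theta)\le e(x,\theta')$ implies $V(x,\theta)\ge V(x,\theta')-o_P(1)$, uniformly in $\theta$ and $\theta'$. This proves (i) and (ii). For (iii), note that $\bar V(t)>1/2$ exactly when $|t|<t_0$, and that $\min_j|\langle\theta_j,v\rangle|\to0$ in probability. ∎

We now add up the damage done by many clusters. Let $X$ be uniform on the unit cube and $\eta\equiv q$. Put $D_n=P(g_n(X)=1)$, so that the excess error on clean test data is $(1-2q)D_n$.

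**Theorem 2.** *(Sensitivity to contamination) Assume (3.1) and $N\to\infty$. Add $(\varepsilon+o(1))n$ points, forming translates of a cluster as above. Suppose that the balls of volume $m/n$ about the cluster centers are disjoint and lie in the cube. Then:*

*(i) For the $k$-NN rule, $D_n\to(1-b)\,\varepsilon/\sigma$.*

*(ii) For the unscreened rule, $\limsup D_n\le\lambda(2b\lambda)^{-p}\,\varepsilon/\sigma$.*

*(iii) For the best-direction rule, and for the cut-off rule with $\bar e(0)<c<\bar e(t_0)$,*
$$\liminf D_n\ge\lambda t_1^p\,\varepsilon/\sigma .$$

*(iv) For every screen, $\limsup D_n\le r\varepsilon/b$, even if the added points are placed arbitrarily.*

**Proof of Theorem 2.** There are $(\varepsilon+o(1))n/(\sigma k)$ clusters. The balls of volume $m/n$ consist of the points $z-Rv$ with $\|v\|<(r/\lambda)^{1/p}$. For such a point, with probability tending to one, the district meets no cluster other than the one at $z$. The points outside all these balls contribute $o(1)$ to $D_n$. By dominated convergence, it suffices to find the volume on which one cluster reverses the decision.

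For $k$-NN this is the ball that holds $(1-b)k$ clean points, which gives (i). Theorem 1(iii) applies on a ball of volume $\lambda t_1^pk/n$, which gives (iii).

For (ii), put $d=\min(1,\|v\|)$ and $u=\langle\theta,v\rangle/\|v\|$. In units of $R$, the district radius tends to $\max(1,\|v\|)$. By (3.2), the share of the cluster in $V(x,\theta)$ is at most $(1-\lambda G(du))_++o_P(1)$.

Concavity of $G$ on $[0,1]$ gives $G(du)\ge dG(u)$. Also, $G(u)$ stochastically dominates a uniform variable on $[0,1]$, because a uniform point of the ball is a random contraction of a uniform point of the sphere. The limiting average share is thus at most
$$\int_0^1(1-\lambda ds)_+\,ds\le\frac1{2\lambda d}.$$
This is less than $b$ when $\|v\|>1/(2b\lambda)$, which gives (ii).

For (iv), fix $\delta>0$ and let $A(x)$ count the added points in the ball of volume $(1+\delta)m/n$ about $x$. For $x$ interior to the cube, (3.2) gives
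$$\sup_\theta V(x,\theta)\le q+(1-q)A(x)/k+o_P(1).$$
Since $\int A(x)\,dx\le(1+\delta)(\varepsilon+o(1))m$, Markov's inequality completes the proof. ∎

The ratio of the bounds in (iii) and (iv) tends to one as $r\to\infty$ and $\sigma\downarrow b$. In that limit, choosing the direction with the smallest leave-one-out error is as harmful as any screen can be.

The simulation of Fraiman, Justel and Svarc (2008) has $p=2$, $q=0$, $\sigma=1$ and $r=4$. For these ratios $t_1\approx0.553$, and Theorem 2 gives the following limiting errors.

| Unscreened RP$k$NN | $k$-NN, same $k$ | Best direction |
|---|---|---|
| at most $\varepsilon/3$ | $\varepsilon/2$ | at least $0.91\,\varepsilon$ |

For large $r$ the contrast is much stronger. Keep $p=2$, $q=0$ and $\sigma=1$, and use a hexagonal packing, so that $\varepsilon=\pi/(\sqrt{12}\,r)$. The limiting error of the best-direction rule then exceeds 90%, while that of $k$-NN is below $1/(2r)$.

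These statements are asymptotic. The variation of $\bar e$ is small, and we make no claim for values such as $k=5$. The interval of cut-offs in (iii) is also narrow, although by continuity it contains 40% for suitable $q$ when $r$ is large.

## 4 Consistency of the screened rules

We return to uncontaminated samples and allow $r$ and $N$ to depend on $n$. From now on we assume
$$k\to\infty,\qquad m/n\to0,\qquad \log m=o(k).\tag{4.1}$$
The last condition is automatic when $r$ is bounded. Screening makes the weights depend on the labels, so the theorem of Stone (1977) does not apply directly. We use two known results.

**Lemma 2.** *(Devroye, Györfi and Lugosi, 1996, Lemma 5.4) Let $X^{(i)}(x)$ be the $i$-th nearest neighbor of $x$. If $m/n\to0$, then for every distribution*
$$\frac1m\sum_{i=1}^mE\,\big|\eta(X^{(i)}(X))-\eta(X)\big|\to0 .$$

**Lemma 3.** *(Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) Let $P_m$ be the empirical measure of $m$ i.i.d. observations from $P$. With probability at least $1-1/m$, all sets $A$ in a given Vapnik–Chervonenkis class satisfy*
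$$|P_m(A)-P(A)|\le C\Big(\sqrt{P_m(A)\log m/m}+\log m/m\Big),$$
*where $C$ depends only on the dimension of the class.*

When $X$ has a density, we condition on the distance $\hat R$ from $x$ to its $(m+1)$-th neighbor. The district is then an i.i.d. sample from the law $P$ of $(X,Y)$ given $X\in B(x,\hat R)$. By Lemma 3 and (4.1), uniformly over slabs $S$ that hold at least $k$ district points,
$$P_m(S)=(1+o_P(1))P(S),\qquad P_m(Y=1\mid S)=P(Y=1\mid S)+o_P(1).\tag{4.2}$$
The sample is almost surely in general position. So each set of $k$ voters coincides, up to $2p+1$ points, with the set of district points in such a slab.

**Theorem 3.** *(Consistency) Assume (4.1).*

*(i) If $r$ is bounded, the rule is universally consistent for every screen.*

*(ii) If $\min(r,N)$ is bounded and $X$ has a density, the rule is consistent for every screen.*

*(iii) If $X$ has a density, the cut-off rule is consistent for all sequences $r$ and $N$, provided that $c\ge1/2$ or $P\{\min(\eta(X),1-\eta(X))=c\}=0$. In particular, so is the unscreened rule.*

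**Proof of Theorem 3.** We begin with (i). Let $I_\theta$ be the set of indices that vote in $V(x,\theta)$. Then
$$|V(x,\theta)-\eta(x)|\le\frac rm\sum_{i=1}^m|\eta(X^{(i)}(x))-\eta(x)|+\Big|\frac1k\sum_{i\in I_\theta}(Y_i-\eta(X_i))\Big| .$$
Lemma 2 controls the first term.

The set $I_\theta$ is determined by the signs, zeros included, of the linear forms $\langle\theta,(X_i-x)\pm(X_j-x)\rangle$, where $X_i$ and $X_j$ range over the district. There are fewer than $m^2$ such forms, so $I_\theta$ takes at most $C_pm^{2p}$ values. Conditionally on the $X_i$, Hoeffding's inequality bounds the expected supremum of the second term by $O(\sqrt{\log m/k})$. Thus $E\sup_\theta|V(X,\theta)-\eta(X)|\to0$, and (2.1) gives (i).

For (ii) and (iii), by (i) and a subsequence argument, we may assume $r\to\infty$. In (ii) this makes $N$ bounded. Fix a Lebesgue point $x$ of $\varphi$ and $\eta\varphi$ with $\varphi(x)>0$. Rescale $B(x,\hat R)$ to the unit ball, let $g_0,g_1$ be the class subdensities of $P$ there, and put
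$$\delta(v)=|g_1(v)-\eta(x)/\omega_p|+|g_0(v)-(1-\eta(x))/\omega_p|,\qquad\|v\|\le1.$$
Since $\hat R\to0$ in probability and $p\ge2$, summing over dyadic annuli gives $\int\delta(v)\|v\|^{-1}dv\to0$ in probability. Moreover, for every slab $S$,
$$P(S)\,|P(Y=1\mid S)-\eta(x)|\le\int_S\delta .\tag{4.3}$$

Let $S_\theta=\{v:|\langle\theta,v\rangle|\le h\}$, where $G(h)=4/r$, so that $h=O(1/r)$. Since $\nu\{\theta:v\in S_\theta\}\le C_ph/\|v\|$, we get
$$r\int_{S_{\theta_1}}\delta\to0\quad\text{in probability.}$$
With probability tending to one, $S_{\theta_1}$ therefore holds at least $k$ district points, and so contains the slab $S$ that votes at $x$. By (4.2), $P(S)\ge(1-o_P(1))/r$. Now (4.2) and (4.3) give
$$E|V(x,\theta_1)-\eta(x)|\to0.$$
A union bound over the $N$ directions proves (ii). Averaging over them proves that the unscreened rule is consistent for every sequence $N$.

For (iii), points with $\eta(x)=1/2$ do not contribute to (2.1). Suppose that $\eta(x)<1/2$; the other case is symmetric. Given $\theta$, each district point predicted as 1 lies in a slab with at least $k$ points and $P_m(Y=1\mid S)\ge1/2-o(1)$. These slabs are parallel, so some subfamily has the same union and covers no point more than twice. By (4.2) and (4.3), this subfamily satisfies
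$$\big(\tfrac12-\eta(x)-o_P(1)\big)\sum P_m(S)\le2\int\delta ,$$
uniformly in $\theta$. Thus only $o_P(m)$ points are predicted as 1, and $e(x,\theta)\to\eta(x)$ uniformly in $\theta$.

If $\eta(x)\ne c$, then with probability tending to one either all directions pass or none does. In both cases the rule agrees at $x$ with the unscreened rule. ∎

## 5 Inconsistency when both $r$ and $N$ grow

The preference found in Theorem 1 is too weak to use when $r$ may grow much faster than $k$. Instead, we place small two-class decoys, of little total mass, which make the leave-one-out error smallest when a cluster is projected onto the query. Repeating this at a sequence of scales produces a single distribution on which the screened rules fail.

In Lemmas 4 and 6 we assume (4.1) and $r,N\to\infty$. A *labelled measure* is a measure on $\mathbb R^p\times\{0,1\}$. We denote by $f_0^\theta,f_1^\theta$ the densities of the projections of its two classes on $\theta$, and by $\|\cdot\|$ the $L^1$ norm of its density.

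**Lemma 4.** *Let the district be an i.i.d. sample from $P^{(n)}$, where $P^{(n)}$ and $P$ are labelled probability measures on a fixed ball and $\|P^{(n)}-P\|\to0$. Suppose that the projected densities $f_y^\theta(s)$ of $P$ are continuous in $(\theta,s)$ and are the uniform limits of those of $P^{(n)}$. Suppose also that $\{s:f_0^\theta(s)=f_1^\theta(s)>0\}$ is a null set for every $\theta$. Then, in probability,*
$$e(x,\theta)\to\int\min(f_0^\theta,f_1^\theta),\qquad V(x,\theta)\to\frac{f_1^\theta}{f_0^\theta+f_1^\theta}(\langle\theta,x\rangle).$$
*The first limit is uniform in $\theta$. The second is uniform wherever the denominator is bounded away from zero.*

**Proof of Lemma 4.** Fix $\delta>0$. If $(f_0^\theta+f_1^\theta)(s)\ge\delta$, every fixed neighborhood of $s$ holds a positive fraction of the projected district. As $k/m\to0$, the $k$ projections nearest to $s$ lie within $o_P(1)$ of it. By (4.2), their share of label 1 is $f_1^\theta(s)/(f_0^\theta+f_1^\theta)(s)+o_P(1)$, uniformly over such $(\theta,s)$. This gives the second limit.

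Put $Z_\theta=(1-2Y)(f_1^\theta-f_0^\theta)(\langle\theta,X\rangle)$. With probability tending to one, for all $\theta$, the district points with $Z_\theta\ge\delta$ are misclassified and those with $Z_\theta\le-\delta$ are not. So, with $\chi(u)=\min\{1,(u-1)_+\}$, the error $e(x,\theta)$ lies between the sample means of $\chi(Z_\theta/\delta)$ and $1-\chi(-Z_\theta/\delta)$.

These means are equicontinuous in $\theta$, so they converge uniformly to their $P$-expectations. As $\delta\downarrow0$, both expectations converge monotonically to $\int\min(f_0^\theta,f_1^\theta)$, because $P(Z_\theta=0)=0$. This convergence is uniform by Dini's theorem. ∎

Let $\mathcal Mu(x)$ be the mean of a function $u$ over $B(x,1)$. The role of Bessel zeros in inverting $\mathcal M$ is classical (see Zalcman, 1980). We need the following periodic version, which follows from a standard small-denominator argument.

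**Lemma 5.** *For almost every $L\in(4,8)$, every smooth function on the torus $\mathbb R^p/L\mathbb Z^p$ equals $\mathcal Mu$ for some smooth $u$.*

**Proof of Lemma 5.** The operator $\mathcal M$ fixes constants. It multiplies the Fourier coefficient at $\xi\in\mathbb Z^p\setminus\{0\}$ by a constant times $s^{-p/2}J_{p/2}(s)$, where $s=2\pi\|\xi\|/L$. For large $s$, the function $\sqrt s\,J_{p/2}(s)$ is $C^1$-close to a sinusoid. Hence its absolute value is below $\|\xi\|^{-p-1}$ only for a set of $L$ of measure $O(\|\xi\|^{-p-1})$.

These measures are summable, and the zeros of $J_{p/2}$ are countable. By the Borel–Cantelli lemma, for almost every $L$ the multipliers are nonzero and their inverses grow at most polynomially. ∎

Fix $q\in(0,1/2)$. Let $\Lambda$ be the labelled measure with constant density $1/\omega_p$ and probability $q$ of label 1. We say that a labelled measure $Q$ *misleads* $x$ if there is $\varrho\in(0,2)$ with the following two properties.

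- The mass $Q(B(x,\cdot))$ equals 1 at $\varrho$ and is strictly increasing near $\varrho$.
- If $\varrho_n\to\varrho$ and the district is sampled from the normalized restriction of $Q$ to $B(x,\varrho_n)$, then the best-direction rule and the cut-off rule with $c=q$ both assign label 1 to $x$ with probability tending to one.

**Lemma 6.** *For every $\beta\in(0,1/4)$ there is a periodic labelled measure $Q$, with a density and the same mass per period as $\Lambda$, such that:*

*(a) $Q=(1-\beta)\Lambda$ outside a closed periodic set of relative volume at most $\beta$;*

*(b) $Q$ misleads a periodic set of points of relative volume at least $1-4\beta$.*

**Proof of Lemma 6.** For a finite labelled measure $Q$ with a density, put
$$\Delta(Q,\theta)=\int\min(f_0^\theta,f_1^\theta)-q\|Q\| .$$
This functional is superadditive in $Q$, and additive on measures with disjoint projections. It is 2-Lipschitz for $\|\cdot\|$, and it vanishes on restrictions of $\Lambda$.

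We work on a torus given by Lemma 5. The parameters $\alpha,\rho,T,\tau$ below are chosen in this order, with $T$ large and the others small.

*Step 1. A target for each query.* Choose distinct points $z_1,\dots,z_J$ whose open unit balls cover the torus. To each $x$ lying on none of the unit spheres about these points, assign the first $j$ with $\|x-z_j\|<1$. Choose compact sets $K_j$ of points assigned to $j$, whose union $K$ has relative volume above $1-\beta$.

The $K_j$ are disjoint. By Lemma 5 there are smooth functions $u_1,\dots,u_J$ and a smooth symmetric matrix field $W$ such that
$$\mathcal Mu_i(x)=I_{\{i=j\}},\qquad \mathcal MW(x)=(z_j-x)(z_j-x)^{\top}\qquad(x\in K_j).\tag{5.1}$$
For $x\in K_j$ we write $t=\langle\theta,z_j-x\rangle$.

*Step 2. Clusters.* Put $\rho_j=\rho^{6^j}$ and start from $(1-\beta)\Lambda$. For each $j$, take the mass $(1-\beta)\sqrt{\rho_j}$ out of the *hole* $B(z_j,\rho_j^{1/(2p)})$. Give it label 1 and spread it uniformly on $B(z_j,\rho_j)$. Call the result $Q'$.

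For small $\rho$, all $x\in K$ and all $\varrho$ in a fixed neighborhood of 1, no hole meets the boundary of $B(x,\varrho)$. Hence $Q'(B(x,\varrho))=(1-\beta)\varrho^p$. We claim that, uniformly in $x\in K_j$ and $\theta$,
$$\Delta(Q'|_{B(x,1)},\theta)=D_j+O\big(\rho_j(t^2+\rho_j^2)\big),\tag{5.2}$$
where $D_j=O(\sqrt{\rho_j})$ depends on neither $x$ nor $\theta$.

Indeed, the holes with $i<j$ lie outside $B(x,1)$. Undoing the changes with $i>j$ costs $O(\sqrt{\rho_{j+1}})=O(\rho_j^3)$. After that, let $f_{\rm ho}$ and $f_{\rm cl}$ be the projected densities of the mass removed and added at $z_j$, centered at the projection of $z_j$. The functional equals
$$\int_{-\rho_j}^{\rho_j}\min\Big\{(1-2q)\big[(1-\beta)f(t+s)-f_{\rm ho}(s)\big],\ f_{\rm cl}(s)\Big\}\,ds-q(1-\beta)\sqrt{\rho_j}.$$
Let $D_j$ be its value at $t=0$. Since $0\le f(0)-f(s)\le Cs^2$ for all $s$, (5.2) follows.

*Step 3. Decoys.* A decoy with center $y$, unit axis $d$ and parameters $w,h$ has total mass one and consists of two parts.

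- The *dipole* has mass $w/3$ with label 1, uniform on $B(y+\tau d,\tau)$, and mass $2w/3$ with label 0, uniform on $B(y-\tau d,\tau)$.
- The *core* has mass $q+h$ with label 1 and mass $1-w-q-h$ with label 0, both uniform on $B(y,\tau^2)$.

Suppose that $0<q+h<(1-w)/2$. Then the values of $\Delta$ for the two parts add up to $w\psi(\langle\theta,d\rangle)+h$, where
$$\psi(u)=\frac13\int\min\{f(s-u),2f(s+u)\}\,ds .$$

The function $\psi$ is even and strictly decreasing on $[0,1]$. To see this, integrate over levels. At each level below $f(0)$, the superlevel sets of $f$ and $2f$ are intervals with half-lengths $l\le l'$. After the shifts they overlap in length $\min\{2l,(l+l'-2|u|)_+\}$, and $l,l'\to1$ as the level tends to 0.

For $d$ distributed as $\nu$, put $A_0=E\psi(\langle\theta,d\rangle)$. By rotational symmetry,
$$E\big[\psi(\langle\theta,d\rangle)\,dd^\top\big]=A_1\mathrm{Id}-A_2\theta\theta^\top .$$
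Here $A_2>0$, because $\psi(\langle\theta,d\rangle)$ and $\langle\theta,d\rangle^2$ have negative covariance. Put $\kappa=\alpha\beta A_2$, and fix $C_0$ larger than the supremum of the operator norm of $W$.

We obtain $Q$ by adding to $Q'$ a number $T$ of decoys, each scaled to mass $\mu=\beta L^p/(\omega_pT)$. This restores the mass per period. Their centers $y_i$, their axes $d_i$ and auxiliary variables $U_i\in[0,2]$ are all independent and uniform. Their parameters are
$$w_i=\alpha U_i\{C_0-d_i^\top W(y_i)d_i\}$$
and $h(y_i)$, where
$$h(y)=-\alpha\{C_0A_0-A_1\operatorname{tr}W(y)\}-\frac1\beta\sum_j\Big(D_j+\frac{\kappa\rho_j^2}8\Big)u_j(y).$$
For $\alpha$ small and then $\rho$ small, $0<q+h<(1-w)/2$ always holds. By (5.1), for $x\in K_j$,
$$E\Big[\mu\sum_{y_i\in B(x,1)}\{w_i\psi(\langle\theta,d_i\rangle)+h(y_i)\}\Big]=\kappa\Big(t^2-\frac{\rho_j^2}8\Big)-D_j.\tag{5.3}$$
We take $\rho$ so small that the remainder in (5.2) is at most $\kappa(t^2+\rho_j^2)/20$ in absolute value.

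*Step 4. The district.* Fix $x\in K_j$, and for the moment regard the decoys as point masses. Let $\varrho$ be the smallest radius at which the closed ball about $x$ has mass at least 1. As $T\to\infty$, $\varrho\to1$ in probability.

Suppose that $y_i$ lies on the boundary of this ball. Then, almost surely, the mass of the ball without that decoy is in $[1-\mu,1]$. Given the other decoys, and for $\varrho$ near 1, this confines $y_i$ to a shell of volume at most $\omega_p\mu/(1-\beta)$. So some decoy lies on the boundary with probability at most $\beta/(1-\beta)+o(1)$.

Outside this event, let $I$ be the set of decoys in the ball. Then $(1-\beta)\varrho^p+\mu|I|=1$. Define the continuous function
$$\bar\Delta(\theta)=\Delta(Q'|_{B(x,\varrho)},\theta)+\mu\sum_{i\in I}\{w_i\psi(\langle\theta,d_i\rangle)+h(y_i)\}.$$
The summands are bounded and equicontinuous in $\theta$, so the law of large numbers holds uniformly in $\theta$. By (5.2) and (5.3), except on a further event of probability $o(1)$, we have $|I|\ge p$ and
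$$\bar\Delta(\theta)<0\ \text{ if }t=0,\qquad\bar\Delta(\theta)>0\ \text{ if }|t|\ge\rho_j/2.\tag{5.4}$$

We also need that, almost surely on this event,
$$\text{no minimizer of }\bar\Delta\text{ is orthogonal to any }y_i-x,\quad i\in I.\tag{5.5}$$
Fix one of the finitely many possible sets $I$, which also fixes $\varrho$. The minimizers then depend only on $(w_i,d_i)_{i\in I}$.

The minimum is a concave function of $(w_i)$, so it is differentiable almost everywhere. At a point of differentiability, all minimizers have the same values $\psi(\langle\theta,d_i\rangle)$, and hence the same values $|\langle\theta,d_i\rangle|$. Since the $d_i$ almost surely span $\mathbb R^p$, there are finitely many minimizers. For almost all $(y_i)$, none of them is orthogonal to any $y_i-x$. The variables $(y_i,d_i,w_i)$ have a joint density, so (5.5) follows.

*Step 5. Shrinking the decoys.* Fix a realization with the properties of Step 4. For small $\tau$, no decoy meets the boundary of $B(x,\varrho)$, and this ball has $Q$-mass 1. Put $\Delta_\tau(\theta)=\Delta(Q|_{B(x,\varrho)},\theta)$. Superadditivity gives $\Delta_\tau\ge\bar\Delta$.

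If the $y_i$ have distinct projections on $\theta$, then $\Delta_\tau(\theta)\to\bar\Delta(\theta)$ as $\tau\to0$. Indeed, remove from $Q'|_{B(x,\varrho)}$ the slabs occupied by the decoys, and from each dipole the slab occupied by its core. This removes mass $O(\tau)$ and leaves parts with disjoint projections. Such directions have full measure, so $\min\Delta_\tau\to\min\bar\Delta$. Every limit point of minimizers of $\Delta_\tau$ therefore minimizes $\bar\Delta$.

Consider the open set of directions
$$\mathcal A=\{\theta:\ |t|<\rho_j/2\ \text{ and }\ |\langle\theta,y_i-x\rangle|>2\tau\text{ for all }i\in I\}.$$
By (5.4) and (5.5), for small $\tau$ it contains all minimizers of $\Delta_\tau$. By (5.4), $\nu(\{\Delta_\tau\le0\}\setminus\mathcal A)\to0$, while Fatou's lemma gives $\liminf\nu\{\Delta_\tau<0\}>0$. So for each small $\tau$ there is $\delta>0$ with
$$\nu(\{\Delta_\tau\le\delta\}\setminus\mathcal A)<\tfrac13\,\nu\{\Delta_\tau<-\delta\}.\tag{5.6}$$

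For $\theta\in\mathcal A$, no decoy is projected onto $\langle\theta,x\rangle$. At that location $f_0^\theta\le2^{p-1}f(0)$, while cluster $j$ gives $f_1^\theta\ge(1-\beta)f(1/2)\rho_j^{-1/2}$. For $\rho$ small, then,
$$\frac{f_1^\theta}{f_0^\theta+f_1^\theta}(\langle\theta,x\rangle)\ge0.9\qquad(\theta\in\mathcal A).\tag{5.7}$$

*Step 6. The hypotheses of Lemma 4.* Each class density of $Q|_{B(x,\varrho)}$ is a finite linear combination of indicators of balls. Replacing $\varrho$ by a nearby $\varrho_n$ changes only the radius of the largest ball. This gives the required continuity and convergence.

It remains to exclude ties. Write the difference of the class densities as $\sum_lc_lI_{B_l}$. If $B_l$ has radius $R_l$ and projected center $s_l$, then
$$(f_1^\theta-f_0^\theta)(s)=\omega_{p-1}\sum_lc_l\,\big(R_l^2-(s-s_l)^2\big)_+^\gamma .$$
Between consecutive endpoints $s_l\pm R_l$, a fixed set of terms is active. Their sum continues analytically to the upper half-plane. At $s=\mathrm iM$, after division by $\omega_{p-1}M^{2\gamma}$, it tends to the sum of the active $c_l$ as $M\to\infty$. Its zeros are therefore isolated if that sum is nonzero.

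For small $\tau$ there are four cases, none of which depends on $\theta$ except through the active set.

- If a core is active, the sum is negative, of order $\tau^{-2p}$.
- If a dipole ball but no core is active, its leading term is proportional to $\tau^{-p}$ times a nontrivial integer combination of the $w_i$. Almost surely this is nonzero.
- If a cluster but no decoy is active, the sum is positive, because the cluster is denser than the background.
- Otherwise $f_1^\theta=q(f_0^\theta+f_1^\theta)$, and there is no tie at positive density.

*Step 7. Conclusion.* Lemma 4 gives $e(x,\theta)\to q+\Delta_\tau(\theta)$ uniformly in $\theta$. Since $N\to\infty$, the best directions approach the minimizers of $\Delta_\tau$, so they lie in $\mathcal A$ with probability tending to one. By (5.7), their vote is at least $0.9-o_P(1)$.

By (5.6), with probability tending to one some directions pass the cut-off $q$, and at least two thirds of those lie in $\mathcal A$. Their average vote is at least $0.6-o_P(1)$. Thus $Q$ misleads $x$ for all small $\tau$.

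For each $x\in K$ this conclusion has probability at least $1-2\beta-o(1)$ as $T\to\infty$. By Fatou's lemma and Fubini's theorem, there are a value of $T$ and a realization for which it holds on a set of relative volume above $1-3\beta$. A single small $\tau$ then gives (b). Property (a) holds when $\rho$ and $\tau$ are small. ∎

**Theorem 4.** *(Inconsistency) Assume (4.1), and suppose that $\min(r,N)$ is unbounded. For every $q\in(0,1/2)$ and $\varepsilon\in(0,1)$ there is a distribution, not depending on $n$, such that $X$ has a density on the unit cube,*
$$L^*\le q+\varepsilon,\qquad\text{and}\qquad\limsup_nEL_n\ge1-q-\varepsilon$$
*both for the best-direction rule and for the cut-off rule with $c=q$.*

**Proof of Theorem 4.** Pass to a subsequence along which $r,N\to\infty$. We construct distributions $P_j$, increasing sample sizes $n_j$, and open sets $O_j$ on which $P_j$ is a constant multiple of $\Lambda$, with $P_j(O_j)>1-\varepsilon/2$. Start with $n_0=1$, with $O_0$ the open cube, and with $P_0$ uniform and $\eta\equiv q$.

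Given stage $j-1$, choose $\beta$ so small that
$$(1-6\beta)P_{j-1}(O_{j-1})>1-\varepsilon/2,\qquad 4\beta\le2^{-j-1}\varepsilon/n_{j-1}.$$
Take $Q$, with period $L$, from Lemma 6. For a sample size $n$, let $R$ be the radius of a ball in $O_{j-1}$ with mass $m/n$. In each grid cube of side $LR$ contained in $O_{j-1}$, replace $P_{j-1}$ by the rescaled copy of $Q$ with the same mass. Call the result $P_j$. Let $O_j$ be the union of the interiors of these cubes, less the closed set of Lemma 6(a). Then $\|P_j-P_{j-1}\|\le4\beta$.

As $n\to\infty$, the replaced cubes whose neighbors are all replaced fill $O_{j-1}$ up to volume $o(1)$. At a misled point of such a cube, $\hat R/R\to\varrho$ in probability. On the event $\hat R<2R$, the law of the rescaled district depends only on the position of the point within its cube. By Lemma 6 and dominated convergence, under $P_j$ both rules satisfy
$$P\{X\in O_j,\ g_n(X)=1\}\ge(1-\beta)(1-5\beta)P_{j-1}(O_{j-1})-o(1).$$
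Choose $n_j>n_{j-1}$ so that this probability exceeds $1-\varepsilon/2$. This completes stage $j$, and gives $EL_{n_j}\ge1-q-\varepsilon/2$ under $P_j$.

The $P_j$ converge in $L^1$ to a distribution $P$ with a density, and $\|P-P_j\|\le\varepsilon/(2n_j)$. Replacing $P_j$ by $P$ changes the probability of any event involving $n_j+1$ observations by at most $\varepsilon/2$. Hence $EL_{n_j}\ge1-q-\varepsilon$ under $P$, for all $j\ge1$. Finally, $L^*\le P(Y=1)\le q+\varepsilon$. ∎

Theorems 3 and 4 together give an exact criterion.

**Corollary 1.** *Assume (4.1). The best-direction rule is consistent for all distributions in which $X$ has a density if and only if $\min(r,N)$ is bounded. The cut-off rule with level $c\in(0,1]$ has this property if and only if $\min(r,N)$ is bounded or $c\ge1/2$.*

Taking $q$ small in Theorem 4, the best-direction rule can have error arbitrarily close to one, along a subsequence, on a problem whose Bayes error is arbitrarily close to zero. The unscreened rule with the same $k$, $r$ and $N$ is consistent on that problem. The failure of a fixed cut-off is more special: by Theorem 3(iii), it requires the local Bayes error to equal the cut-off on a set of positive probability.

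## 6 Conclusions

The leave-one-out error measures how well a direction classifies the district as a whole, and this can conflict with classifying its center. In the cluster model of Section 3, averaging over unscreened directions gives the robustness that motivated the RP$k$NN rule, and selecting the best direction turns that gain into a loss of order $r$.

For two classes and uniformly distributed directions, screening preserves universal consistency when $r$ is bounded, as in the original proposal. Under (4.1), if $r$ and $N$ both grow, however slowly, the best-direction rule and every positive cut-off below 50% fail for some distribution with a density. We have not studied the size of these effects for small $k$.
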